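# On the Limit Sets of the Li–Ng Iteration for a Transition Probability Tensor

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the iteration $x_{t+1}=\mathcal Px_t^{m-1}$ for a transition probability tensor $\mathcal P$ of order $m\ge3$. For $m=3$, Li and Ng introduced a coefficient $\gamma$, proved that $\gamma>1$ gives a unique fixed point, and stated that it also gives convergence. The convergence statement is false, and we determine how large the limit set can be. For general $m$ the condition reads $\varepsilon:=\gamma-(m-2)>0$. Under this condition the limit points form a set of Hausdorff dimension at most $8(m-1)/\varepsilon$, whatever the number of states. Conversely, for every $m\ge3$ and every $\varepsilon$ below an absolute constant, we construct a positive tensor for which an open set of initial vectors has as limit set a torus of dimension at least $(m-2)/(12\varepsilon)$. We also construct a positive tensor of order 3 with $\gamma>1$ whose iteration has a positive Lyapunov exponent on an open set. A shift restores linear convergence whenever $\varepsilon>0$.

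## 1. Introduction

### 1.1. Transition Probability Tensors

Let $m\ge3$, $n\ge2$ and $\langle n\rangle=\{1,\dots,n\}$. A Markov chain with memory $(i_2,\dots,i_m)$ moves to the state $i$ with probability $p_{i,i_2,\dots,i_m}$. These numbers are non-negative and sum to one over $i$. They form a *transition probability tensor* $\mathcal P$ of order $m$ and dimension $n$.

Let $\Omega$ be the simplex of probability vectors in $\mathbb R^n$, and define $\Phi:\Omega\to\Omega$ by
$$\Phi(x)_i=(\mathcal Px^{m-1})_i=\sum_{i_2,\dots,i_m}p_{i,i_2,\dots,i_m}x_{i_2}\cdots x_{i_m}.$$
Li and Ng [12] model the limiting distribution of the chain by a fixed point of $\Phi$, which they compute by
$$x_{t+1}=\Phi(x_t),\qquad x_0\in\Omega. \tag{1.1}$$

### 1.2. Uniqueness and Convergence

Throughout, $S$ is a nonempty proper subset of $\langle n\rangle$ and $S'$ is its complement. Two coefficients appear in [12]. The first is
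$$\delta_m=\min_S\Big(\min_{i_2,\dots,i_m}\sum_{i\in S'}p_{i,i_2,\dots,i_m}+\min_{i_2,\dots,i_m}\sum_{i\in S}p_{i,i_2,\dots,i_m}\Big).$$
When $\delta_m>(m-2)/(m-1)$, the map $\Phi$ is a contraction in the 1-norm.

For the second, fix a position $r\in\{2,\dots,m\}$ and an assignment $K$ of states to the other $m-2$ memory positions. Let $P^{r,K}$ be the column stochastic matrix whose $(i,j)$ entry is $p_{i,i_2,\dots,i_m}$ with $i_r=j$. Put
$$\gamma=\min_S\sum_{r=2}^m\min_K\Big(\min_{j\in S}\sum_{i\in S'}P^{r,K}_{ij}+\min_{l\in S'}\sum_{i\in S}P^{r,K}_{il}\Big). \tag{1.2}$$
For $m=3$ this is definition (2.2) of [12], and for larger $m$ it is the direct extension. We call
$$\varepsilon=\gamma-(m-2)$$
the *margin* of $\mathcal P$. Since $\gamma\ge(m-1)\delta_m$, the condition on $\delta_m$ implies $\varepsilon>0$. For $m=3$, Theorem 2.3 of [12] gives uniqueness when $\gamma>1$, and Theorem 3.1 of [12] asserts convergence of (1.1) at the rate $2-\gamma$.

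Positivity of $\mathcal P$ alone does not give uniqueness. See Chang and Zhang [1], and the examples of Saburov reported in [4, Section 3.1]. Chu and Wu [2] found irreducible aperiodic tensors for which (1.1) does not converge. For $m=3$, Fasino and Tudisco [4, Theorem 6.1] computed the exact Lipschitz constant of $\Phi$ in the 1-norm and obtained convergence when it is below one. None of these results describes the iteration under the hypothesis $\gamma>1$ alone.

### 1.3. The Problem

#### 1.3.1. An Example

Example 3 of [12] is
$$P(:,:,1)=P(:,:,2)=\begin{pmatrix}0&1\\1&0\end{pmatrix}.$$
Its iterates alternate between $(1,0)^T$ and $(0,1)^T$. The value $\gamma=1$ is reported there, but the two summands in (1.2) are $2$ and $1$, so $\gamma=3$. Hence Theorem 3.1 of [12] is false. Its proof gives the factor $2-2\delta_3$, and the passage to $2-\gamma$ uses an inequality in the wrong direction. The uniqueness theorems of [12] and its convergence theorem for $\delta_m$ are unaffected.

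One might hope that periodicity is the only obstruction, so that positivity would repair the theorem. We show that it does not. We then ask how strongly a positive margin restricts the limit points of (1.1).

### 1.4. The Outline

Let $D(m,\varepsilon)$ be the supremum of the Hausdorff dimension of the set of limit points of (1.1). The supremum is over all $n$, all tensors of order $m$ with margin at least $\varepsilon$, and all $x_0\in\Omega$. In Section 2 we prove
$$\frac{m-2}{12\,\varepsilon}\ \le\ D(m,\varepsilon)\ \le\ \frac{8(m-1)}{\varepsilon}\qquad(m\ge3,\ 0<\varepsilon\le\varepsilon_0), \tag{1.3}$$
where $\varepsilon_0$ is an absolute constant. The upper bound holds for every positive margin, and the lower bound uses positive tensors.

In Section 3 we show that the iteration can be chaotic when $m=3$ and $\gamma>1$, and that a shift restores convergence. Section 4 gives explicit examples, and Section 5 lists some open questions.

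## 2. The Main Results

### 2.1. The Margin

Write $d=m-1$ and $H=\{v\in\mathbb R^n:\sum_iv_i=0\}$. Since columns sum to one, (1.2) is equivalent to
$$1-\varepsilon=\max_S\sum_{r=2}^m\ \max_{K,\ j\in S,\ l\in S'}\ \sum_{i\in S}\big(P^{r,K}_{ij}-P^{r,K}_{il}\big). \tag{2.1}$$
Thus the margin is a concave function of $\mathcal P$ and is at most $m$. It equals $1$ for the *uniform tensor*, whose entries are all $1/n$.

The Jacobian of $x\mapsto\mathcal Px^{m-1}$ at $x\in\Omega$ is $J=\sum_r\sum_Kx_KP^{r,K}$, where $x_K$ is the product of the coordinates listed in $K$. Hence $J\ge0$, its columns sum to $d$, and
$$\sum_{i\in S}(J_{ij}-J_{il})\le1-\varepsilon\qquad(j\in S,\ l\in S'). \tag{2.2}$$

**Lemma 2.1.** *For every $x\in\Omega$ and every nonzero $v\in H$,*
$$\|Jv\|_1\le(1-\varepsilon)\|v\|_1+\frac4{\|v\|_1}\sum_{j,l}J_{jl}|v_j||v_l|. \tag{2.3}$$

*Proof.* For $j\ne l$, put $a=J(e_j-e_l)$ and $S=\{j\}\cup\{i\ne l:a_i>0\}$. Superscripts $\pm$ denote positive and negative parts. We have $a\in H$, $a_j^-\le J_{jl}$ and $a_l^+\le J_{lj}$. By (2.2),
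$$\tfrac12\|a\|_1=\sum_{i\in S}a_i+a_j^-+a_l^+\le1-\varepsilon+J_{jl}+J_{lj}.$$
Apply this to each term of
$$v=\frac2{\|v\|_1}\sum_{j,l}v_j^+v_l^-(e_j-e_l). \tag{2.4}$$
Since $\sum_{j,l}v_j^+v_l^-=\|v\|_1^2/4$ and $v_j^+v_l^-+v_j^-v_l^+\le|v_j||v_l|$, we obtain (2.3). ∎

**Remark 1.** Integrating (2.3) along a segment gives a corrected form of the inequality in [12, Theorem 3.1]:
$$\|\Phi(x)-\Phi(y)\|_1\le(1-\varepsilon)\|x-y\|_1+4d\,\|x-y\|_\infty .$$
The extra term matters only for differences with a relatively large coordinate. We show next that the extra term of (2.3) is small on average in every subspace of large dimension.

### 2.2. Theoretical Analysis

On each subspace $E\subset\mathbb R^n$, normalize Lebesgue measure so that $\int_Ee^{-\|v\|_1}dv=1$. This density is a standard tool for sections of the 1-norm ball; see Meyer and Pajor [13]. We use Prékopa's theorem [15] that marginals of log-concave functions are log-concave.

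**Lemma 2.2.** *Let $\dim E=k\ge1$, let $V$ have density $e^{-\|v\|_1}$ on $E$, and put $\Theta=V/\|V\|_1$. If $J\ge0$ has column sums $d$, then*
$$\mathbb E\sum_{j,l}J_{jl}|\Theta_j||\Theta_l|\le\frac{2d}{k+1}.$$

*Proof.* Put $\mu_j=\mathbb E|V_j|$. We claim that
$$\mu_j\le1,\qquad \mathbb EV_j^2\le2\mu_j^2. \tag{2.5}$$
This is trivial if $v_j$ vanishes on $E$. Otherwise $V_j$ has density $e^{-|s|}g(s)$, where $g(s)$ is a constant times the integral of $\exp(-\sum_{i\ne j}|v_i|)$ over $E\cap\{v_j=s\}$. The function $g$ is even and log-concave, so it is non-increasing on $[0,\infty)$. Therefore, for $s\ge0$,
$$F(s):=\operatorname{Prob}(|V_j|>s)=2\int_0^\infty e^{-s-u}g(s+u)\,du\le e^{-s}.$$
This gives $\mu_j\le1$. Moreover $F$ is log-concave and $F(0)=1$, so $F(s+u)\le F(s)F(u)$. Hence
$$\mathbb EV_j^2=2\int_0^\infty\!\!\int_0^\infty F(s+u)\,ds\,du\le2\mu_j^2,$$
and (2.5) is proved.

In polar coordinates, $\|V\|_1$ is independent of $\Theta$ and has density $s^{k-1}e^{-s}/(k-1)!$. Thus $\sum_l\mu_l=k$ and $\mathbb E\|V\|_1^2=k(k+1)$. By the Cauchy–Schwarz inequality and (2.5),
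$$\mathbb E|\Theta_j||\Theta_l|=\frac{\mathbb E|V_j||V_l|}{k(k+1)}\le\frac{2\mu_l}{k(k+1)}.$$
Multiply by $J_{jl}$ and sum, first over $j$ and then over $l$. ∎

For $E\subset H$, let $\Delta(J,E)$ be the factor by which $J:E\to JE$ multiplies normalized measure. Set $\Delta(J,E)=0$ if $J$ is not injective on $E$. The next theorem shows that the rate $1-\varepsilon$, which fails for lengths, is nearly valid for volumes of large dimension.

**Theorem 2.3.** *Suppose $\mathcal P$ has margin $\varepsilon$. For every $x\in\Omega$ and every subspace $E\subset H$ of dimension $k\ge1$,*
$$\Delta(J,E)^{1/k}\le q_k:=1-\varepsilon+\frac{8d}{k+1}. \tag{2.6}$$

*Proof.* Lemmas 2.1 and 2.2 give $0\le\mathbb E\|J\Theta\|_1\le q_k$. We may therefore assume that $J$ is injective on $E$. A change of variables, polar coordinates and Jensen's inequality give
$$1=\int_{JE}e^{-\|w\|_1}dw=\Delta(J,E)\int_Ee^{-\|Jv\|_1}dv=\Delta(J,E)\,\mathbb E\|J\Theta\|_1^{-k}\ge\Delta(J,E)\,q_k^{-k}.\qquad∎$$

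Put $\Omega_\infty=\bigcap_{t\ge0}\Phi^t(\Omega)$. This compact set contains every limit point of every sequence (1.1), and compactness gives $\Phi(\Omega_\infty)=\Omega_\infty$.

**Theorem 2.4.** *Suppose $\mathcal P$ is a transition probability tensor of order $m$, of any dimension, with margin $\varepsilon>0$. Then $\Omega_\infty$ has Hausdorff dimension at most $8(m-1)/\varepsilon$.*

*Proof.* We use the theorem of Douady and Oesterlé [3], [16, Theorem V.3.1]. Suppose a $C^1$ map of a Euclidean space maps a compact set onto itself, and the product of the $k$ largest singular values of its derivative is less than one throughout that set. Then the set has Hausdorff dimension at most $k$.

Let $k=\lfloor8d/\varepsilon\rfloor\ge1$, so that $q_k<1$. There is nothing to prove if $k\ge n-1$. Otherwise, since the factors $\Delta$ multiply under composition, $D\Phi^t(x)$ multiplies normalized $k$-volumes in $H$ by at most $q_k^{kt}$. As $\|v\|_2\le\|v\|_1\le\sqrt n\|v\|_2$, it multiplies Euclidean $k$-volumes by at most $n^{k/2}q_k^{kt}$. This is less than one for large $t$. Apply the quoted theorem to $\Phi^t$ on the hyperplane $\sum_ix_i=1$. ∎

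### 2.3. Avoidance Tensors

For the lower bound we need nonlinear terms that do not make the margin negative. Given the memory $(i_2,\dots,i_m)$, produce the next state as follows.

1. Choose a position $s\in\{2,\dots,m\}$ uniformly.
2. Propose a state $i$ according to a distribution that depends only on $i_s$.
3. Accept $i$ if it occurs at no memory position other than $s$. Otherwise reject it, and draw the next state from a distribution that depends only on $(i,i_s)$.

We call the resulting tensor an *avoidance tensor*.

**Lemma 2.5.** *Every avoidance tensor has non-negative margin.*

*Proof.* Fix $r$, $K$, $j\in S$ and $l\in S'$. By (2.1) it suffices to show that
$$\sum_{i\in S}(P^{r,K}_{ij}-P^{r,K}_{il})\le1/d.$$
The left side compares the probability of moving into $S$ from two memories, the first with $i_r=j$ and the second with $i_r=l$. Use the same position $s$ for both. The case $s=r$ contributes at most $1/d$.

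If $s\ne r$, use the same proposal as well. Only the proposals $j$ and $l$ can be treated differently. If $j$ is treated differently, the second memory accepts it and moves into $S$. If $l$ is treated differently, the first memory accepts it and moves into $S'$. Neither case makes a positive contribution. ∎

### 2.4. The Lower Bound

**Theorem 2.6.** *There is an absolute constant $\varepsilon_0>0$ with the following property. Let $m\ge3$, $0<\varepsilon\le\varepsilon_0$ and $N=\lceil(m-2)/(12\varepsilon)\rceil$. Then there are a positive transition probability tensor of order $m$, dimension $5N$ and margin exactly $\varepsilon$, and an $N$-dimensional torus $\mathbb T\subset\Omega$, such that the set of limit points of (1.1) equals $\mathbb T$ for every $x_0\in\Omega$ sufficiently close to $\mathbb T$.*

*Proof.* **Step 1: the tensor.** The $n=5N$ states are the pairs $(a,i)$ with $a\in\langle N\rangle$ and $i\in\mathbb Z_5$, so they form $N$ pentagons. Fix $\kappa_1,\dots,\kappa_N\in[0,1]$. The state $(a,i)$ proposes $(a,i+1)$. After a rejection, the next state is $(a,i-1)$ with probability $\kappa_a$, and $(a,i+1)$ otherwise. Let $\mathcal P$ be $1-\varepsilon$ times this avoidance tensor plus $\varepsilon$ times the uniform tensor.

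This tensor is positive. Its margin is at least $\varepsilon$ by Lemma 2.5 and concavity. For equality, take $S=\{(1,0),(1,1)\}$, $j=(1,0)$, $l=(1,2)$ and $K=(j,\dots,j)$ in (2.1). Each position then contributes $(1-\varepsilon)/d$.

Put
$$h=\frac{m-2}{n},\qquad \psi(s)=\frac{1-(1-s/n)^{m-2}}h,\qquad \beta_a=\frac{(1-\varepsilon)\kappa_ah}{\varepsilon}.$$
Under $\Phi$ each pentagon evolves on its own. In the coordinates $y_i=nx_{(a,i)}$, its map is $RG_{\beta_a}$, where $(Ry)_{i+1}=y_i$ and
$$G_\beta(y)_i=y_i+\varepsilon\Big(1-y_i+\beta\big[y_{i+2}\psi(y_{i+3})-y_i\psi(y_{i+1})\big]\Big). \tag{2.7}$$
The maps $R$ and $G_\beta$ commute. Our choice of $N$ gives
$$\frac{12}{5(1+12\varepsilon)}\le\frac h\varepsilon\le\frac{12}5.$$
Hence, for small $\varepsilon$, each $\beta_a$ can take any value in a given compact subset of $(0,12/5)$.

The coefficient of $s$ in $\psi$ is $1$, and that of $s^q$ has modulus at most $h^{q-1}/q!$. Thus $\psi(s)\to s$ as $\varepsilon\to0$, with all derivatives on bounded sets, uniformly in $m$. So (2.7) is an Euler step for a vector field that tends to
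$$\dot y_i=1-y_i+\beta(y_{i+2}y_{i+3}-y_iy_{i+1}),\qquad i\in\mathbb Z_5. \tag{2.8}$$

**Step 2: a limit cycle of (2.8).** The mean $\bar y$ satisfies $\dot{\bar y}=1-\bar y$. Let $\omega=e^{4\pi\mathrm i/5}$. On the attracting hyperplane $\bar y=1$, write
$$y_i=1+z\omega^i+w\omega^{2i}+\bar w\omega^{3i}+\bar z\omega^{4i}.$$
Then (2.8) becomes
$$\begin{aligned}
\dot z&=(\beta\lambda_1-1)z+\beta\big[(\omega-\omega^2)w\bar z+(1-\omega^3)\bar w^2\big],\\
\dot w&=(\beta\lambda_2-1)w+\beta\big[(1-\omega)z^2+(\omega^2-\omega^4)\bar z\bar w\big],
\end{aligned}$$
where
$$\lambda_1=(\omega^2-1)(1+\omega)\approx0.427-0.588\,\mathrm i,\qquad \lambda_2=(\omega^4-1)(1+\omega^2)\approx-2.927+0.951\,\mathrm i.$$
In exact terms, $\operatorname{Re}\lambda_1=(3\sqrt5-5)/4$ and $\arg\lambda_1=-54^\circ$. One pair of eigenvalues crosses the imaginary axis at
$$\beta_0=1/\operatorname{Re}\lambda_1=1+3/\sqrt5<12/5,$$
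while the others have negative real parts.

At $\beta_0$ the center manifold is $w=(1-\omega)z^2/\zeta+O(|z|^3)$, where
$$\zeta=2\lambda_1-\lambda_2-\operatorname{Re}\lambda_1\approx3.354-2.127\,\mathrm i.$$
On it,
$$\dot z=(\beta_0\lambda_1-1)z+c\,z|z|^2+O(|z|^4),\qquad c=\frac{\beta_0\,\omega(1-\omega)^2}{\zeta}=-\frac{\beta_0|1-\omega|^2\omega^2}{\zeta}.$$
Since $\arg\omega^2=-72^\circ$ and $-45^\circ<\arg\zeta<-30^\circ$, we have $-42^\circ<\arg(-c)<-27^\circ$. In particular, $\operatorname{Re}c<0$ and $c/\lambda_1\notin\mathbb R$.

The supercritical Hopf theorem [6] now applies. For $\beta$ slightly above $\beta_0$, there is a unique small periodic orbit $C_\beta$ near $(1,\dots,1)$, and it is hyperbolic and attracting. Its period $T(\beta)$ is continuous, and its signed angular frequency is
$$\beta_0\operatorname{Im}\lambda_1+(\beta-\beta_0)\Big(\operatorname{Im}\lambda_1-\operatorname{Re}\lambda_1\frac{\operatorname{Im}c}{\operatorname{Re}c}\Big)+o(\beta-\beta_0).$$
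The bracket is nonzero because $c/\lambda_1\notin\mathbb R$. We can therefore fix $\beta_*\in(\beta_0,12/5)$ such that $C=C_{\beta_*}$ has positive coordinates and $T$ is not constant on any neighborhood of $\beta_*$. Uniqueness gives $RC=C$.

**Step 3: invariant circles of (2.7).** Let $\varphi_\beta$ be the time-one map of (2.8), and put $L=\lfloor1/\varepsilon\rfloor$. Convergence of Euler's method, applied to the equation and its first two variational equations, gives $G_\beta^L\to\varphi_\beta$ in $C^2$ near $C$ as $\varepsilon\to0$. The convergence is uniform in $m$ and in $\beta$ near $\beta_*$.

The map $\varphi_{\beta_*}$ is smoothly conjugate to a rotation on $C$ and contracts its normal directions. The persistence theorem for normally hyperbolic manifolds [7, Theorem 4.1] therefore gives a neighborhood $U$ of $C$ with the following property. Every map $F$ sufficiently $C^2$-close to $\varphi_{\beta_*}$ has an invariant $C^2$ circle near $C$, depending continuously on $F$. This circle attracts all orbits starting in $U$, and it contains every compact $Z\subset U$ with $F(Z)=Z$.

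Fix $\beta'<\beta''$ sufficiently close to $\beta_*$ with $1/T(\beta')\not\equiv1/T(\beta'')\pmod1$. For small $\varepsilon$ and $\beta\in[\beta',\beta'']$, let $\Gamma_\beta$ be the invariant circle of $G_\beta^L$. The sets $R\Gamma_\beta$ and $G_\beta\Gamma_\beta$ lie in $U$ and are invariant under $G_\beta^L$, so both lie in $\Gamma_\beta$. Since $G_\beta$ multiplies $\bar y-1$ by $1-\varepsilon$, we have $\bar y=1$ on $\Gamma_\beta$.

The rotation number $\theta(\beta)$ of $G_\beta^L$ on $\Gamma_\beta$ is continuous in $\beta$. It tends to $1/T(\beta)$ modulo one as $\varepsilon\to0$. Hence its range contains an interval when $\varepsilon$ is small. All the smallness conditions imposed so far are independent of $m$, and they define $\varepsilon_0$.

**Step 4: the torus.** Choose $\beta_1,\dots,\beta_N\in[\beta',\beta'']$ successively so that $1,\theta(\beta_1),\dots,\theta(\beta_N)$ are rationally independent. Each choice has to avoid only countably many values of $\theta$. Put
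$$\mathbb T=\tfrac1n\big(\Gamma_{\beta_1}\times\dots\times\Gamma_{\beta_N}\big)\subset\Omega.$$
Then $\Phi(\mathbb T)\subset\mathbb T$, and $\Phi^{5L}$ acts on the $a$th pentagon as $G_{\beta_a}^{5L}$.

By Denjoy's theorem [10], a $C^2$ circle diffeomorphism with irrational rotation number is conjugate to the corresponding rotation. Thus $\Phi^{5L}|_{\mathbb T}$ is conjugate to translation by $(5\theta(\beta_a))_a$, and all its forward orbits are dense.

If $x_0$ is close to $\mathbb T$, Step 3 shows that $x_t$ approaches $\mathbb T$. Its limit points then form a nonempty closed $\Phi^{5L}$-invariant subset of $\mathbb T$, which must be all of $\mathbb T$. ∎

Theorems 2.4 and 2.6 prove (1.3).

## 3. The Iterative Method

### 3.1. Sensitive Dependence

The motion in Theorem 2.6 is quasi-periodic. The condition $\gamma>1$ also permits exponential growth of infinitesimal errors.

**Theorem 3.1.** *There are a positive transition probability tensor of order 3 with $\gamma>1$, a nonempty open set $O\subset\Omega$ and a number $\chi>0$ such that*
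$$\liminf_{t\to\infty}\frac1t\log\big\|D\Phi^t(x_0)|_H\big\|\ge\chi\qquad\text{for all }x_0\in O.$$

The proof uses two familiar devices. Polynomial equations are reduced to quadratic ones by adding monomials as variables (see Kerner [11]). A signed quantity is represented by two species that annihilate each other (see Oishi and Klavins [14]). Lemma 2.5 makes this compatible with $\gamma>1$.

By a *hyperbolic attractor* of a flow $\varphi^t$ we mean a compact, asymptotically stable, uniformly hyperbolic invariant set without equilibria and with nonzero unstable bundle. We use three standard facts [7, 10].

- **(H1)** A hyperbolic attractor persists under $C^1$-small changes of the vector field.
- **(H2)** If it lies in an invariant submanifold whose normal directions contract exponentially near it, it is also a hyperbolic attractor of the ambient flow.
- **(H3)** It has arbitrarily small compact forward invariant neighborhoods $W$ with a time $\tau$ and a continuous field of closed cones $\mathcal C_u$ having nonempty interior. Here $\varphi^\tau(W)\subset\operatorname{int}W$, and $D\varphi^\tau$ maps nonzero vectors of $\mathcal C_u$ into the interior of $\mathcal C_{\varphi^\tau(u)}$ and stretches them by at least $4$.

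*Proof of Theorem 3.1.* **Step 1: a quadratic flow.** Embed a compact manifold with an Anosov flow in some $\mathbb R^k$, and extend the flow so that normal directions contract. By (H2), (H1) and Weierstrass approximation, some polynomial system $\dot y=X(y)$ has a hyperbolic attractor. After scaling, it lies in the cube $|y_i|<1/2$.

Introduce variables $w_\alpha$ for the multi-indices with $1\le|\alpha|\le\deg X$. Set $w_0=1$ and $y_i=w_{e_i}$. Let $\tilde X(w)$ be the affine function obtained from $X$ by replacing each $y^\alpha$ with $w_\alpha$. For each $\alpha$, choose $j=j(\alpha)$ with $\alpha_j>0$, and consider the quadratic system
$$\dot w_\alpha=\sum_i\alpha_iw_{\alpha-e_i}\tilde X_i(w)-\nu\,(w_\alpha-y_jw_{\alpha-e_j}).$$
The residuals $r_\alpha=w_\alpha-y^\alpha$ satisfy
$$\dot r_\alpha=\sum_i\alpha_ir_{\alpha-e_i}\tilde X_i(w)-\nu\,(r_\alpha-y_jr_{\alpha-e_j}).$$
The manifold $r=0$ is invariant and carries the flow of $X$. For large $\nu$, the quantity $\max_\alpha|r_\alpha|$ decays exponentially near the attractor. By (H2), the quadratic system has a hyperbolic attractor.

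Identify its phase space affinely with the hyperplane $\sigma:=\sum_ju_j=3/4$ in $\mathbb R^M$, placing the attractor in $u>0$. Homogenize the field using $4\sigma/3=1$. It takes the form $Y_j(u)=\sum_{k,l}Y_{jkl}u_ku_l$, with $Y_{jkl}=Y_{jlk}$ and $\sum_jY_{jkl}=0$. Put $n=2M+1$, and rescale time so that $|Y_{jkl}|<1/(2n)$. For the system
$$\dot u=Z(u):=(3-4\sigma)u+Y(u) \tag{3.1}$$
we have $\dot\sigma=(3-4\sigma)\sigma$. By (H2), its flow $\varphi^t$ has a hyperbolic attractor in $\{u>0,\ \sigma=3/4\}$.

**Step 2: the tensor.** The states are $0,\pm1,\dots,\pm M$. For small $\eta>0$, define an avoidance tensor $\mathcal B$ of order 3 as follows.

- A state $a\ne0$ proposes $-a$. After a rejection the next state is $0$.
- The state $0$ proposes each nonzero state with probability $2\eta$, and $0$ otherwise. A rejected proposal $a$ is replaced by $-a$.

For $a\ne0$ this gives
$$(\mathcal Bx^2)_{-a}=x_a(1-x_{-a})+2\eta\Big(1-\sum_{b\ne0}x_b\Big)(1-x_{-a}+x_a).$$
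Let $\mathcal Q$ have entries $q_{-j,k,l}=q_{j,-k,-l}=1/n+Y_{jkl}$ for $j,k,l\ge1$, and all other entries $1/n$. It is a transition probability tensor with entries above $1/(2n)$. So it has $\delta_3>1/2$, and its margin is positive. By Lemma 2.5 and concavity, the positive tensor
$$\mathcal P=(1-\eta)\mathcal B+\eta\mathcal Q$$
has $\gamma>1$.

The involution $(\iota x)_a=x_{-a}$ commutes with $\Phi$. Put $g=\iota\Phi$. In the coordinates $u_j=x_j-x_{-j}$ and $v_j=x_{-j}$ on the hyperplane $\sum_ax_a=1$, the map $g$ has the form
$$u'=u+\eta A(u,v,\eta),\qquad v_j'=v_j(1-u_j-v_j)+\eta B_j(u,v,\eta). \tag{3.2}$$
Here $A$ and $B$ are polynomials, and $A(u,0,0)=Z(u)$.

**Step 3: the limit $\eta\to0$.** Use the maximum norm, and take $W,\tau,\mathcal C_u$ from (H3) for (3.1). Choose $W$ and $\rho>0$ so that $4\rho\le u_j\le1-4\rho$ on $W$. Put $L=\lfloor\tau/\eta\rfloor$ and $\widehat W=W\times[-\rho,\rho]^M$. We claim that
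$$g^L(u,v)\longrightarrow(\varphi^\tau(u),0)\quad\text{in }C^1(\widehat W). \tag{3.3}$$

All constants below are uniform in $\eta$, in $t\le L$ and in the initial point. Put $b_t=(t+1)(1-\rho)^t+\eta$, so that $\sum_{t\le L}b_t=O(1)$. As long as $u_t$ is within $\rho$ of $W$ and $|v_t|\le\rho$, (3.2) gives $|v_{t+1}|\le(1-\rho)|v_t|+O(\eta)$. Therefore
$$|v_t|=O\big((1-\rho)^t+\eta\big),\qquad u_{t+1}=u_t+\eta Z(u_t)+O(\eta b_t).$$
Gronwall's inequality gives $u_t=\varphi^{\eta t}(u_0)+O(\eta)$. For small $\eta$, induction shows that the orbit stays in the stated region up to time $L$.

A unit tangent vector $(\xi_0,\zeta_0)$ evolves according to
$$\begin{aligned}
\xi_{t+1}&=\xi_t+\eta\,DZ(u_t)\xi_t+O\big(\eta b_t|\xi_t|+\eta|\zeta_t|\big),\\
|\zeta_{t+1}|&\le(1-\rho+O(\eta))|\zeta_t|+O(|v_t|+\eta)|\xi_t|.
\end{aligned}$$
Its norm grows by a factor of at most $1+O(b_t)$ at step $t$, so it stays bounded. The second line then gives $|\zeta_t|=O(b_t)$. The first line and Gronwall's inequality give $\xi_L=D\varphi^\tau(u_0)\xi_0+O(\eta)$. Since $b_L\to0$, (3.3) follows.

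**Step 4: expansion.** The limit map in (3.3) sends $\widehat W$ into its interior. It maps the cones $\{(\xi,\zeta):\xi\in\mathcal C_u,\ |\zeta|\le|\xi|\}$ strictly into themselves and multiplies $|\xi|$ by at least $4$. By compactness, $g^L$ has the same properties for small $\eta$, with the factor $2$.

Hence $\|Dg^{sL}\|\ge2^s$ on $\widehat W$ for all $s\ge1$. The set $\widehat W$ contains a nonempty open subset of $\Omega$, and $\Phi^t=\iota^tg^t$. Since $D\Phi$ is bounded on $\Omega$, the estimate extends to intermediate times up to a constant factor. The theorem holds with $\chi=(\log2)/L$. ∎

### 3.2. The Convergence Analysis

Inequality (2.2) is a one-sided Lipschitz condition. Averaging with the identity is a known way to turn such a condition into a contraction; see Jafarpour, Davydov, Proskurnikov and Bullo [9]. Shifted iterations for stochastic tensors were studied by Gleich, Lim and Yu [5]. We record what averaging gives here.

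**Proposition 3.2.** *Suppose $\mathcal P$ has margin $\varepsilon>0$. Then $\Phi$ has a unique fixed point $\bar x\in\Omega$. For every $x_0\in\Omega$, the iteration*
$$x_{t+1}=\tfrac1m\mathcal Px_t^{m-1}+\tfrac{m-1}mx_t$$
*satisfies $\|x_t-\bar x\|_1\le(1-\varepsilon/m)^t\|x_0-\bar x\|_1$.*

*Proof.* Take $a$ and $S$ as in the proof of Lemma 2.1, and put $b=a+d(e_j-e_l)$. Then $b_j\ge0\ge b_l$, so
$$\tfrac12\|b\|_1=d+\sum_{i\in S}a_i\le m-\varepsilon.$$
By (2.4), the matrix $(J+dI)/m$ has norm at most $1-\varepsilon/m$ on $H$. The shifted map is therefore a contraction of $\Omega$, and it has the same fixed points as $\Phi$. ∎

## 4. Examples

### 4.1. Demonstration I

Take $m=3$, $N=1$, $\kappa_1=1$ and $\varepsilon=1/13$ in the construction of Step 1 of Theorem 2.6. With indices $0,\dots,4$,
$$P(:,:,0)=\frac1{65}\begin{pmatrix}1&1&1&1&1\\61&1&31&31&31\\1&31&1&1&1\\1&1&31&1&31\\1&31&1&31&1\end{pmatrix},\qquad p_{i+1,j+1,l+1}=p_{i,j,l}.$$
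This positive tensor has $\gamma=14/13$, and its unique fixed point is the uniform vector. By (2.7), the Jacobian there has two eigenvalues on $H$ of modulus $\frac{12}{13}|1+\lambda_1/5|\approx1.0078$. The fixed point is unstable, although $2-\gamma=12/13$.

### 4.2. Demonstration II

Keep $m=3$, take any $N\ge1$, and set all $\kappa_a=1$. At the uniform vector, the Jacobian has an invariant subspace $E\subset H$ of dimension $k=2N$ on which every eigenvalue has modulus
$$(1-\varepsilon)\Big|1+\frac{\lambda_1}{5N}\Big|>(1-\varepsilon)\Big(1+\frac1{6k}\Big).$$
This modulus equals $\Delta(J,E)^{1/k}$. Thus the order $1/k$ of the correction in (2.6) cannot be improved.

For $\varepsilon=1/(13N)$ the right side is at least one. Every point of the local unstable manifold has a backward orbit in $\Omega$, so it lies in $\Omega_\infty$. For these explicit tensors we obtain, with no smallness assumption,
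$$\frac{2}{13(\gamma-1)}\le\dim_H\Omega_\infty\le\frac{16}{\gamma-1}.$$

## 5. Concluding Remarks

A positive margin gives a unique fixed point and a convergent shifted iteration. For the unshifted iteration it bounds the dimension of the limit set independently of the number of states. For small margins this bound is sharp, up to an absolute factor, in both $m$ and $\varepsilon$.

We have not optimized the constants in (1.3) or computed $\varepsilon_0$. It would be interesting to know whether $\varepsilon D(3,\varepsilon)$ has a limit as $\varepsilon\to0$. The construction in Theorem 3.1 gives no explicit dimension or margin, and we do not know the largest $\gamma$ compatible with its conclusion. One can also ask the same questions for the two-step iteration $x_{t+1}=\mathcal Px_tx_{t-1}$ of Hu and Qi [8].
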